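# On the Approximability of the Nucleolus of Production-Distribution Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a production-distribution game, $n$ companies pool their customers and plants in $m$ markets and then divide the profit. Baïou, Oriolo and Stauffer showed that the nucleolus of an uncapacitated game can be found in polynomial time when $m$ is fixed. For many markets they suggested adding up the nucleoli of the individual markets. We ask what fraction of its gain under the nucleolus every company can be guaranteed, by this rule or by any other polynomial time rule. The gain of a company is its payoff minus its stand-alone profit.

- *The sum of the nucleoli.* In uncapacitated games the worst-case guarantee of this rule is $(4+o(1))/n$. It has order $1/n$ already with two markets.
- *The threshold is one half.* In uncapacitated games, a linear time rule stays in the core and guarantees $1/2$. No polynomial time rule guarantees a larger constant unless P = NP, even if it may leave the core. Under the Exponential Time Hypothesis, no rule does so in time $F(m)L^{o(m)}$, where $L$ is the input length and $F$ is any function.
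- *Two variants.* Assume P ≠ NP, and do not require the allocation to be in the core. The threshold is $2/3$ for uncapacitated games in which one company is most efficient in every market. With capacities allowed, the threshold is $1/2$ if payoffs are compared instead of gains.

The lower bounds do not use the PCP theorem. We show that the entry of new companies can amplify an exponentially small difference in the nucleolus until it decides who receives almost all of the profit.

The proofs are collected in the appendix.

## 1 Introduction

Let $N$ be a set of $n\ge2$ companies that sell one commodity in a set $M$ of $m$ markets. Company $i$ owns a demand $d_{ij}\ge0$ in market $j$, earns a profit $\alpha_{ij}\ge0$ on each unit that it delivers there, and can produce at most $q_i$ units in total. All data are rational. We write $d_j(S)=\sum_{i\in S}d_{ij}$. The *production-distribution game* of Baïou, Oriolo and Stauffer [4] gives a coalition $S\subseteq N$ the value

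$$v(S)=\max\Big\{\sum_{i\in S}\sum_{j\in M}\alpha_{ij}y_{ij}\;:\;\sum_{i\in S}y_{ij}\le d_j(S)\ \ \forall j,\quad \sum_{j\in M}y_{ij}\le q_i\ \ \forall i\in S,\quad y\ge0\Big\}.$$

The game is *uncapacitated* if each $q_i$ exceeds the total demand. It is then a sum of single market games:

$$v=\sum_{j\in M}v_j,\qquad v_j(S)=d_j(S)\max_{k\in S}\alpha_{kj}.$$

We use the abbreviations $v(i)$, $S+i$, $S-i$, $x(S)=\sum_{i\in S}x_i$ and $a\wedge b=\min\{a,b\}$. An *imputation* is a vector $x$ with $x(N)=v(N)$ and $x_i\ge v(i)$ for all $i$. The *excess* of $S$ is $e_S(x)=x(S)-v(S)$. The *core* consists of the imputations with no negative excess. The *nucleolus* $\nu$ is the imputation whose excesses, sorted in nondecreasing order, are lexicographically largest [15].

For uncapacitated games, the algorithm of [4] computes $\nu$ with a separation routine that enumerates $n^m$ cases. As a practical substitute, that paper proposes the sum of the nucleoli of the games $v_j$. This sum lies in the core, although it can differ from $\nu$. A company asked to accept a substitute will want to know how much it stands to lose.

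**Definition 1.** Let $0\le\rho\le1$. An imputation $x$ is *$\rho$-fair* if

$$x_i-v(i)\ \ge\ \rho\,(\nu_i-v(i))\qquad\text{for all }i\in N.$$

It is *weakly $\rho$-fair* if $x_i\ge\rho\,\nu_i$ for all $i\in N$.

Since $v(i)\ge0$, the first property implies the second. We ask how fair the sum of the nucleoli is, and how fair any polynomial time rule can be.

### Structure of the document

Section 2 gives rules that reach the factor $1/2$. Section 3 describes the nucleolus when one company is most efficient everywhere, which is the main tool for the rest of the paper. Section 4 determines the guarantee of the sum of the nucleoli. Section 5 proves that $1/2$ is optimal, and that $2/3$ is optimal for the games of Section 3.

## 2 Relation to marginal contributions

Production-distribution games are linear production games [4], so their core is nonempty by a theorem of Owen [12]. The nucleolus therefore lies in the core, and the constraint for $N-i$ gives

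$$\nu_i-v(i)\ \le\ \mu_i:=v(N)-v(N-i)-v(i).\tag{1}$$

We call $\mu_i$ the *marginal gain* of $i$. In an uncapacitated game it is the sum of the marginal gains in the single markets. Guarantees can thus be proved one market at a time.

The *midpoint rule* treats market $j$ as follows. Choose a company $\ell$ with the largest profit $\alpha_{\ell j}$, and put

$$\pi_j=\tfrac12\Big(\alpha_{\ell j}+\max_{i\ne\ell}\alpha_{ij}\Big).$$

Every company $i\ne\ell$ receives $\pi_jd_{ij}$, and $\ell$ receives the rest of $v_j(N)$.

**Theorem 1.** *In an uncapacitated game, the midpoint rule gives a $1/2$-fair point of the core with $O(nm)$ arithmetic operations.*

Averaging two extreme core allocations is a familiar idea. It appears for big boss games [10], assignment games [11] and production-inventory games [7]. What matters here is that this simple rule will turn out to be optimal.

With capacities, the same factor holds for payoffs.

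**Theorem 2.** *In every production-distribution game, a weakly $1/2$-fair imputation can be found in polynomial time.*

## 3 The nucleolus of games with a leader

We use two standard properties of the nucleolus of a game with nonempty core; see [14]. First, interchangeable players receive equal payoffs. Second, $\nu$ lies in the prekernel: for all $i\ne k$,

$$\sigma_{ik}=\sigma_{ki},\qquad\text{where }\sigma_{ik}=\min\{e_S(\nu): i\in S,\ k\notin S\}.\tag{2}$$

A *game with a leader* is an uncapacitated game with a company $0$ such that $\alpha_{0j}\ge\alpha_{ij}$ for all $i$ and $j$. Every uncapacitated single market game has a leader. The members of $P=N-0$ are the *followers*. A nonempty set $S\subseteq P$ loses

$$f(S)=\sum_{j\in M}d_j(S)\Big(\alpha_{0j}-\max_{k\in S}\alpha_{kj}\Big)$$

by working without the leader. We set $f(\emptyset)=0$. The *fee* of follower $i$ is

$$t_i=\sum_{j\in M}d_{ij}\alpha_{0j}-\nu_i .$$

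Under the nucleolus, follower $i$ gains $f(i)-t_i$ and the leader gains $t(P)$. For $u\in\mathbb R^P$ let

$$\Phi_i(u)=\min\{f(S)-u(S): i\in S\subseteq P\}.$$

**Lemma 1.** *In a game with a leader the following hold.*

*(i) For all $i\in P$ we have $t_i=\Phi_i(t)$ and $0\le t_i\le f(i)/2$. If $S$ attains $\Phi_i(t)$, then $t_k\le t_i$ for all $k\in S$.*

*(ii) Let $\gamma\in\mathbb R\cup\{\infty\}$. If $u_i\wedge\gamma=\Phi_i(u)\wedge\gamma$ for all $i\in P$, then $u_i\wedge\gamma=t_i\wedge\gamma$ for all $i\in P$. In particular, $t$ is the only solution of $u=\Phi(u)$.*

That the equations (2) involving one distinguished player can determine the nucleolus is an idea of Arin and Feltkamp [3], who used it for games with a veto player. The primal-dual algorithm of [4] can be read as solving $u=\Phi(u)$ for a single market. We need the truncated statement (ii) in order to place a game with a leader inside a larger game.

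## 4 The sum of the single market nucleoli

Let $\Lambda_n=\lfloor (n+1)^2/4\rfloor$.

**Theorem 3.** *Consider uncapacitated games with $n\ge3$ companies, and let $x$ be the sum of the nucleoli of the games $v_j$.*

*(i) The imputation $x$ is always $\frac{n-1}{\Lambda_n}$-fair.*

*(ii) For every $\rho>\frac n{\Lambda_n}$ there is a game in which $x$ is not even weakly $\rho$-fair.*

*(iii) There are games with two markets in which some company has $v(i)=0$, $\nu_i>0$ and $x_i\le\frac{8+o(1)}n\,\nu_i$.*

The worst-case guarantee is therefore $(4+o(1))/n$. For comparison, dividing the total gain equally is $1/n$-fair, and this uses no information about who creates the gain.

The loss comes from small, inefficient companies. Their fees count against every coalition that they join, and this holds down the fees that the leader can collect from large companies. Another market can make those coalitions irrelevant, but the single market nucleolus cannot see this.

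## 5 Lower bounds for the uncapacitated production-distribution game

Deng, Fang and Sun [5] proved that the nucleolus of linear production games is NP-hard to compute. For weighted voting games, Elkind, Goldberg, Goldberg and Wooldridge [6] ruled out approximating a player's nucleolus payoff within any constant factor. Results of the latter kind do not settle our question, since Definition 1 allows a company to be overpaid. We need instances in which it is hard to tell where almost the *whole* of $v(N)$ goes.

**Theorem 4.** *Fix $\rho\in(1/2,1]$, and consider the problem of finding a weakly $\rho$-fair imputation of an uncapacitated game.*

*(i) Unless P = NP, it has no polynomial time algorithm. This holds even if all profits are $0$ or $1$ and all demands are polynomially bounded integers.*

*(ii) Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $F(m)L^{o(m)}$, where $L$ is the input length and $F$ is any function.*

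The case $\rho=1$ answers the question of [4] about the exact nucleolus with an unbounded number of markets. Part (ii) shows that, under ETH, the exponent of their exact algorithm is optimal up to a constant factor, even if one only asks for $\rho=0.51$.

We reduce from the following problem.

**Vector Sum.** Given $p\ge2$ nonempty lists of vectors in $\{0,\dots,W\}^D$ and a target in $\{0,\dots,W\}^D$, can one choose one vector from each list so that the sum is the target?

Let $s$ be the total length of the lists. By repeating vectors we can make $s$ as large as we wish, and we assume $s\ge10$. In this section, every leader has no demand and has profit $1$ in all markets, so that $\nu_0=t(P)$. We call such a game

- *high* if $\sum_{i\in P}(t_i\wedge\frac1s)\ge1$;
- *$\kappa$-low* if $t(P)\le1-\kappa$.

### 5.1 A small gap

**Lemma 2.** *From an instance of Vector Sum one can build, in polynomial time, a game with a leader that has $1+p+pD$ markets and $v(N)\le5$. It is high if the answer is no and $\kappa_0$-low if the answer is yes, where $1/\kappa_0=2sW^2Dp(p+1)(p+4)$.*

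### 5.2 Amplifying the gap

Put $\lambda=(s-2)/4$. Given a game $G$ with a leader and a number $\kappa\in(0,1)$, build $G^+$ in three steps.

1. Add $s$ new followers, the *entrants*. They have profit $1$ and no demand in every old market.
2. Add one market in which the leader has profit $1$ and everybody else has profit $0$. Each entrant has demand $1+2/s$ there, and no other company has any.
3. Divide all demands by $2+2\lambda\kappa$.

**Lemma 3.** *If $G$ is $\kappa$-low, then $G^+$ is high. If $G$ is high, then $G^+$ is $\kappa^+$-low, where $1/\kappa^+=1+1/(\lambda\kappa)$.*

Each entrant can threaten to take all the old followers away from the leader. A change in their total fee is therefore reflected, with the opposite sign, in each of the $s$ new fees. One extra market multiplies a small gap by about $s/4$. Repeating the step gives the next lemma.

**Lemma 4.** *For every $\eta\in(0,1)$ there is $s_0\ge1/\eta$ with the following property. From an instance of Vector Sum with $s\ge s_0$ one can build, in polynomial time, two games $G$ and $G'$ with a leader. Each has $v(N)\le2+\eta$ and $O(pD+\log(DW)/\log s)$ markets. If the answer is yes, then $G$ is high and $G'$ is $(1-\eta)$-low. If the answer is no, the roles are exchanged.*

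This already determines the threshold for games with a leader.

**Theorem 5.** *In a game with a leader, a $2/3$-fair imputation can be found with $O(nm)$ arithmetic operations. For every fixed $\rho\in(2/3,1]$, both lower bounds of Theorem 4 hold for games with a leader.*

### 5.3 Two groups of leaders

A leader never collects more than half of the total gain, by Lemma 1(i). To reach the factor $1/2$, we use the fees as outside options in a much larger negotiation between two groups.

Let $G$ and $G'$ have disjoint sets of markets and disjoint follower sets $P$ and $P'$. For $r\ge2$, define a game $H$ on $P\cup P'\cup K\cup K'$, where $|K|=|K'|=r$. All data not listed below are zero.

- In the markets of $G$, the members of $P$ keep their data and the members of $K$ have profit $1$.
- In the markets of $G'$, the members of $P'$ keep their data and the members of $K'$ have profit $1$.
- For each $k'\in K'$ there is one further market. In it, $k'$ has profit $1$ and every member of $K$ has demand $1/r$.

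The further markets are worth $r$ in total.

**Lemma 5.** *If $G$ is high and $G'$ is $(1-\eta)$-low, then the nucleolus of $H$ pays every member of $K$ at least $1-\eta-\frac1s-\frac1r$. If the roles of $G$ and $G'$ are exchanged, the same holds for $K'$.*

Two games of bounded value thus decide which group receives nearly all of an arbitrarily large profit. Theorem 4 follows from Lemmas 4 and 5.

## 6 Open questions and a final remark

With capacities, Theorems 2 and 4 give the threshold for payoffs, but we do not know the threshold for gains. We also do not know the threshold for a single capacitated market. The $2/3$-fair imputation of Theorem 5 need not be in the core, and it would be interesting to know whether this factor can be reached inside the core.

Finally, our results support the advice of [4] to negotiate each market separately. Unless P = NP, no polynomial time rule for uncapacitated games has a better constant guarantee than the midpoint rule, which never looks at two markets together. The loss in Theorem 3 comes from using the nucleolus within each market.

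## A Proofs

### A.1 Proof of Theorem 1

Fix a market and drop its index. Let $\bar\alpha=\max_{i\ne\ell}\alpha_i$, so that $\bar\alpha\le\pi\le\alpha_\ell$. If $\ell\notin S$, then $x(S)=\pi d(S)\ge v(S)$. If $\ell\in S$, then

$$x(S)=\alpha_\ell d(N)-\pi d(N\setminus S)\ge\alpha_\ell d(S)=v(S).$$

So $x$ is in the core of this market.

A company $i\ne\ell$ has marginal gain $d_i(\alpha_\ell-\alpha_i)$. It gains $d_i(\pi-\alpha_i)$, which is at least half as much because $\pi\ge(\alpha_\ell+\alpha_i)/2$. Company $\ell$ has marginal gain $(\alpha_\ell-\bar\alpha)d(N-\ell)$ and gains exactly half of it. Sum over the markets and apply (1). ∎

### A.2 Proof of Theorem 2

Let $u_i=v(N)-v(N-i)$, so that $\nu_i\le u_i$. It suffices to prove

$$\sum_{i\in N}\max\{v(i),u_i/2\}\le v(N).\tag{3}$$

These amounts can be computed by linear programming, and the remainder can be distributed arbitrarily.

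Let $I=\{i:v(i)\ge u_i/2\}$ and $J=N\setminus I$. Consider the bipartite transportation network in which company $i$ owns a plant node of capacity $q_i$ and, for each $j$, a customer node of capacity $d_{ij}$. A unit sent from plant $i$ to a customer node in market $j$ earns $\alpha_{ij}$. Then $v(S)$ is the largest profit of a plan that uses only nodes owned by $S$.

Let $y$ be optimal for $N$, and let $y^0$ be the sum of optimal stand-alone plans of the companies in $I$. By flow decomposition [1], $y-y^0$ is a sum of weighted alternating paths and cycles. Each of these pieces agrees in sign with $y-y^0$ on every edge, and also in its net effect on every node. Subtracting any collection of pieces from $y$ therefore leaves a feasible plan. Since $y$ is optimal, every piece has nonnegative profit. These profits add up to $v(N)-\sum_{i\in I}v(i)$.

At a node owned by $J$, the plan $y^0$ vanishes, so no incident edge is negative in $y-y^0$. Such a node can lie on a piece only as an end of a path. Hence each piece meets at most two companies of $J$.

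For $i\in J$, subtracting the pieces that meet $i$ leaves a plan for $N-i$. So $u_i$ is at most the total profit of those pieces. It follows that $u(J)\le2\big(v(N)-\sum_{i\in I}v(i)\big)$, which is (3). ∎

### A.3 Proof of Lemma 1

(i) For $S\subseteq P$ we have

$$e_S(\nu)=f(S)-t(S),\qquad e_{S+0}(\nu)=t(P\setminus S).$$

Since $\nu$ is in the core, $t\ge0$. Hence $\sigma_{0i}=t_i$, while $\sigma_{i0}=\Phi_i(t)$. Now (2) gives $t_i=\Phi_i(t)$. The set $\{i\}$ shows that $t_i\le f(i)-t_i$. If $S$ attains $\Phi_i(t)$ and $k\in S$, then $t_k=\Phi_k(t)\le f(S)-t(S)=t_i$.

(ii) We show that any two solutions $u,w$ of the truncated system have the same truncation. Suppose not. Among the indices with $u_i\wedge\gamma\ne w_i\wedge\gamma$, choose $i$ with $u_i\wedge w_i$ smallest. By symmetry assume $u_i<w_i$. Then $u_i<\gamma$, so $\Phi_i(u)=u_i$. Let $S$ attain this minimum.

For $k\in S$ we have $\Phi_k(u)\le u_i<\gamma$, and therefore $u_k=\Phi_k(u)\le u_i$. The inequality $w_k<u_k$ would contradict the choice of $i$. So $w\ge u$ on $S$, strictly at $i$, and

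$$\Phi_i(w)\le f(S)-w(S)<u_i<\gamma.$$

This forces $w_i=\Phi_i(w)<u_i$, a contradiction. ∎

### A.4 Proof of Theorem 3

(i) By (1) and additivity, it suffices to show that a single market nucleolus gives each company at least $(n-1)/\Lambda_n$ of its marginal gain. Note that $\Lambda_n\ge2(n-1)$. A follower has marginal gain $f(i)$ and keeps at least half of it by Lemma 1(i). It remains to treat the leader.

Put $a_i=d_i(\alpha_0-\max_{k\in P}\alpha_k)$ for $i\in P$. The leader's marginal gain is $a(P)$, and $f(S)\ge a(S)$ for all $S\subseteq P$. Define

$$Q=\{i\in P:t_i>a_i\},\quad R=P\setminus Q,\quad q=|Q|,\quad r=|R|,\quad E=t(Q)-a(Q).$$

Let $i\in R$, and let $S$ attain $\Phi_i(t)$. Then

$$t_i=f(S)-t(S)\ge a_i-t_i-\sum_{k\in S\cap Q}(t_k-a_k).$$

The last sum is at most $E$. It is also at most $qt_i$, because $t_k\le t_i$ on $S$. Thus

$$a_i\le2t_i+\min\{E,qt_i\}\qquad(i\in R).$$

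If $r\le1$, this gives $a(P)\le a(Q)+E+2t(R)\le2t(P)$, which is enough.

If $r\ge2$, put $\theta=(q+2)/(q+r)\le1$, and bound the minimum by $\theta E+(1-\theta)qt_i$. We have $r\theta=2+(1-\theta)q\ge2$. Summing over $R$ gives

$$a(P)\le a(Q)+r\theta\,\big(E+t(R)\big)\le r\theta\,t(P).$$

Finally, $r\theta=r(q+2)/(n-1)\le\Lambda_n/(n-1)$, since $r+(q+2)=n+1$.

(ii) Split the $n-1$ followers into a set $R$ of size $r=\lfloor(n+1)/2\rfloor$ and a set $Q$ of size $q=n-1-r$. Then $r(q+2)=\Lambda_n$. Let $0<\xi\le1/2$. The first market has the following data.

| | leader | member of $R$ | member of $Q$ |
|---|---|---|---|
| profit | $1/\xi$ | $1/\xi-1$ | $0$ |
| demand | $0$ | $1$ | $\xi$ |

Its loss function is $f_1(S)=|S|$ if $S\subseteq Q$, and $f_1(S)=|S\cap R|+\xi|S\cap Q|$ otherwise. Put $\tau=(1+q\xi)/(q+2)$, so that $\xi\le\tau\le1/2$.

For nonempty $S\subseteq Q$ we have $f_1(S)-\tau|S|\ge1-\tau\ge\tau$. For $S$ meeting $R$,

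$$f_1(S)-\tau|S|\ge(1-\tau)-q(\tau-\xi)=\tau,$$

with equality for $S=Q+i$, $i\in R$. By Lemma 1(ii), all fees in this market equal $\tau$.

For each $w\in P$, add a market in which the leader and $w$ have profit $1$ and the others have profit $0$. Every follower has demand $n$ there, and the leader has none. The leader's marginal gain in each added market is zero. Hence $x_0=(n-1)\tau$.

In the whole game, $f(P)=r+q\xi\le n$, and $f(S)\ge n$ for every other nonempty $S\subseteq P$. The constant vector $f(P)/n$ therefore solves $u=\Phi(u)$, with every minimum attained at $P$. So $\nu_0=(n-1)f(P)/n$, and

$$\frac{x_0}{\nu_0}=\frac{n\tau}{r+q\xi}\longrightarrow\frac n{\Lambda_n}\qquad\text{as }\xi\to0.$$

(iii) Add the market for just one $w\in R$. Let $u$ equal $\tau$ on $Q+w$ and $(1+\tau)/2$ on $R-w$. All entries of $u$ are at most $1$. A nonempty set $S\subseteq P-w$ has $f(S)-u(S)\ge(n-1)|S|\ge1$. A set containing $w$ has

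$$f(S)-u(S)\ge\tau+\tfrac{1-\tau}2\,|S\cap(R-w)|,$$

with equality if $Q\subseteq S$. Thus $u=\Phi(u)$, and $\nu_0\ge(r-1)/2$. We still have $x_0=(n-1)\tau$ and $v(0)=0$. Taking $\xi=1/n^2$ gives $x_0/\nu_0\le(8+o(1))/n$. ∎

### A.5 Proof of Lemma 2

There is one follower for each of the $s$ list entries. Let $w_i\in[0,1]^D$ be the vector of follower $i$ divided by $W$, and let $\beta$ be the target divided by $W$. Put $\varepsilon=1/\big(Dp(p+1)(p+4)\big)$. We use three kinds of markets.

1. There is one market in which all followers have profit $0$, and follower $i$ has demand
$$a_i=1+\frac1p-\varepsilon\Big(2\beta\cdot w_i-\frac{\|\beta\|^2-W^{-2}}p\Big).$$
2. There is one market for each list $X$ and coordinate $l$. A follower $i\in X$ has profit $1-w_{il}$, and the other followers have profit $0$. Every follower $i$ has demand $\varepsilon w_{il}$.
3. There is one market for each list $X$. Followers in $X$ have profit $1$, and the other followers have profit $0$. Every follower $i$ has demand $b_i$.

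To define $b_i$, let $c_i\in[0,\varepsilon pD]$ be the contribution to $f(i)$ of the markets of the second kind. Set $b_i=(2-a_i-c_i)/(p-1)$. Then $f(i)=2$ for all $i$. The definitions give

$$1\le1+\tfrac1p-3\varepsilon D\le a_i\le1+\tfrac1p+\varepsilon D\le2,$$

$$0<1-\tfrac1p-\varepsilon D(p+1)\le(p-1)b_i\le1.$$

So all demands are nonnegative, and each follower has total demand at most $a_i+\varepsilon pD+pb_i\le5$.

Suppose that $S$ meets exactly $h\ge1$ lists. The markets of the first and third kinds give

$$f(S)\ge\sum_{i\in S}\big(a_i+(p-h)b_i\big)\ge|S|\Big(1+\frac{p+1-h}p-\frac1{p(p+1)}\Big)\ge|S|+\frac{|S|(p+1-h)}{p+1}.$$

Now $|S|(p+1-h)\ge h(p+1-h)\ge p$, and both inequalities are tight only if $|S|=h\in\{1,p\}$. Hence $f(S)\ge|S|+1$ unless $S$ is a singleton or a *transversal*, that is, a set with exactly one member in each list. Singletons satisfy this inequality with equality.

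For a transversal, the markets of the third kind contribute nothing, and those of the second kind contribute $\varepsilon\|w(S)\|^2$. Therefore

$$f(S)=p+1+\varepsilon\big(\|w(S)-\beta\|^2-W^{-2}\big).$$

If the answer is no, every transversal has $\|w(S)-\beta\|^2\ge W^{-2}$. Then $f(S)\ge|S|+1$ for all nonempty $S$, with equality on singletons. By Lemma 1(ii), all fees equal $1$.

If the answer is yes, take a transversal $S$ with $w(S)=\beta$. Averaging $t_i\le f(S)-t(S)$ over $i\in S$ gives

$$t(S)\le\frac p{p+1}f(S)\le p-\frac\varepsilon{2W^2}.$$

Every other fee is at most $f(i)/2=1$, so $t(P)\le s-\varepsilon/(2W^2)$.

Finally, divide all demands by $s$. This divides $v$ and all fees by $s$, and gives the required game. ∎

### A.6 Proof of Lemma 3

We first compute the fees before the division in step 3. Let $U$ be the set of entrants and $b=1+2/s$. The new loss function is $f^+(S)=f(S)$ for $S\subseteq P$, and $f^+(S)=b|S\cap U|$ otherwise. Let $\theta\in(0,b/2]$ be the unique solution of

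$$\sum_{i\in P}(t_i\wedge\theta)+2\theta=b.\tag{4}$$

We claim that the new fees are $u_i=t_i\wedge\theta$ on $P$ and $u_i=\theta$ on $U$. By Lemma 1(ii), it suffices to check $u=\Phi(u)$ for $f^+$.

If $S$ meets $U$, then $f^+(S)-u(S)\ge b-\theta-u(P)=\theta$, with equality for $S=P+k$, $k\in U$. If $i\in S\subseteq P$, then $f^+(S)-u(S)\ge f(S)-t(S)\ge t_i$. So $\Phi_i(u)\ge u_i$ for all $i$, with equality whenever $u_i=\theta$.

In the remaining case $t_i<\theta$. Take a set $S$ that attains $\Phi_i(t)$ in $G$. By Lemma 1(i), $u=t$ on $S$, so $f^+(S)-u(S)=u_i$. This proves the claim.

By (4), the new fees add up to $b+(s-2)\theta$.

Suppose that $G$ is high. At $1/s$ the left side of (4) is at least $b$, so $\theta\le1/s$. The total fee is then at most $2$. After the division it is at most $1/(1+\lambda\kappa)=1-\kappa^+$.

Suppose that $G$ is $\kappa$-low. Then (4) gives $\theta\ge1/s+\kappa/2$, and the total fee is at least $2+2\lambda\kappa$. After the division it is at least $1$, and the $s$ entrants all pay the largest fee. If that fee is at least $1/s$, the entrants alone show that $G^+$ is high. Otherwise truncation at $1/s$ changes no fee, and again $G^+$ is high. ∎

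### A.7 Proof of Lemma 4

Start from the game $G_0$ of Lemma 2. Obtain $G_{i+1}$ from $G_i$ by the construction of Section 5.2 with parameter $\kappa_i$, and put $\kappa_{i+1}=\kappa_i^+$. The construction does not depend on the answer. By Lemma 3 the games are alternately high and $\kappa_i$-low, and the answer determines the parity of the high ones.

Let $T$ be the least integer with $\lambda^{T-1}\ge1/\kappa_0$. Since $p\le s$, we have $T=O(1+\log(DW)/\log s)$. For $i\ge T$, the recursion and $\lambda\ge2$ give

$$\frac1{\kappa_i}\le\frac\lambda{\lambda-1}+\frac1{\lambda^i\kappa_0}\le1+\frac3\lambda,\qquad\text{and so}\qquad\kappa_i\ge1-\frac3\lambda.$$

The value $V_i$ of the grand coalition in $G_i$ satisfies

$$V_{i+1}=\frac{V_i+4\lambda+4}{2+2\lambda\kappa_i}.$$

As $V_0\le5$, induction gives $V_i\le4\lambda+4$ for all $i$. For $i\ge T$ the denominator is at least $2\lambda-4$. Hence $V_{T+1}\le4+O(1/s)$, and then $V_{T+2},V_{T+3}\le2+O(1/s)$.

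For large enough $s_0$, the games $G_{T+2}$ and $G_{T+3}$ have the required properties. We let $G$ be the one with odd index. Each step adds one market and $s$ followers, and all numbers have polynomial encoding length. ∎

### A.8 Proof of Lemma 5

Let $\nu$ be the nucleolus of $H$, and write $e_S=e_S(\nu)$. The members of $K$ are interchangeable, so they receive a common payoff $g$. Likewise the members of $K'$ receive a common payoff $g'$.

For $i\in P\cup P'$ put $u_i=\sum_jd_{ij}-\nu_i$. This equals $e_{N-i}$, so $u_i\ge0$. Let $A=u(P)$ and $A'=u(P')$. Denote the loss functions of $G,G'$ by $f,f'$ and their fees by $t,t'$. For a coalition $S$ with $a=|S\cap K|$ and $a'=|S\cap K'|$,

$$e_S=ag+a'g'-\frac{aa'}r-u\big(S\cap(P\cup P')\big)+\mathbf 1_{a=0}\,f(S\cap P)+\mathbf 1_{a'=0}\,f'(S\cap P').\tag{5}$$

This formula is symmetric in the two sides, so it suffices to prove the first assertion. From $e_N=0$ we get

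$$g+g'=1+(A+A')/r\ge1.\tag{6}$$

Let $B=K\cup K'$. Say that $S$ *splits* $B$ if $\emptyset\ne S\cap B\ne B$. Let $\gamma\ge0$ be the least excess of a coalition that splits $B$.

*Step 1: below $\gamma$, the fees are unchanged.* Let $i\in P$ and $k\in B$.

A coalition that contains $k$ but not $i$ either splits $B$ or contains $B$. In the second case its excess is $u((P\cup P')\setminus S)$, whose least value is $u_i$. So $\sigma_{ki}\wedge\gamma=u_i\wedge\gamma$.

A coalition that contains $i$ but not $k$ either splits $B$ or avoids $B$. In the second case its excess is $e_{S\cap P}+e_{S\cap P'}$. Since $e_{S\cap P'}\ge0$, the least such excess is $\Phi_i(u|_P)$, computed in $G$. So $\sigma_{ik}\wedge\gamma=\Phi_i(u|_P)\wedge\gamma$.

The same argument applies to $P'$. By (2) and Lemma 1(ii),

$$u_i\wedge\gamma=t_i\wedge\gamma\quad(i\in P),\qquad u_i\wedge\gamma=t'_i\wedge\gamma\quad(i\in P').\tag{7}$$

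*Step 2: $\gamma\le1/s$.* Let $k\in K$. From $e_{N-k}=1-g$ we get $g\le1$. The coalition $P+k$ splits $B$, so

$$0\le\gamma\le g-A.\tag{8}$$

If $\gamma>1/s$, then (7) gives $A\ge\sum_{i\in P}(t_i\wedge\frac1s)\ge1$, because $G$ is high. Then (8) gives $\gamma\le0$, a contradiction.

*Step 3: the bound on $g$.* Take a coalition of excess $\gamma$ that splits $B$. It contains exactly one member of some pair $k\in K$, $k'\in K'$. Every coalition separating this pair splits $B$, so (2) gives $\sigma_{k'k}=\sigma_{kk'}=\gamma$. Hence there is a coalition $S$ with $e_S=\gamma$, $a\le r-1$ and $a'\ge1$.

Keep $S\setminus K'$ fixed and let $a'$ range over $\{1,\dots,r\}$. All the resulting coalitions split $B$, and (5) is affine in $a'$. We may therefore assume that $a'=r$ or $a'=1$.

Suppose that $a'=r$. Adding a missing member $k$ of $K$ raises the value of $S$ by at least $1$. So $0\le e_{S+k}\le\gamma+g-1$, and $g\ge1-1/s$.

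Suppose that $a'=1$. Adding members of $P'$ does not increase the excess, so we may assume $P'\subseteq S$. Take $k''\in K'\setminus S$ and $i\in P'$. Every coalition $Y$ that contains $k''$ but not $i$ has $e_Y=e_{Y+i}+u_i\ge u_i$. Therefore

$$u_i\le\sigma_{k''i}=\sigma_{ik''}\le e_S=\gamma.$$

By (7), $u_i\le t'_i$. Since $G'$ is $(1-\eta)$-low, $A'\le\eta$.

If $a=0$, then $\gamma=g'-A'+e_{S\cap P}\ge g'-A'$.

If $a\ge1$, adding a member of $K$ changes the excess by $g-1/r$, and the new coalition still splits $B$. So $g\ge1/r$. By (5) and (8),

$$\gamma\ge a\big(g-\tfrac1r\big)+g'-A-A'\ge g'-A'-\tfrac1r.$$

In both cases $g'\le\frac1s+\eta+\frac1r$, and (6) gives the required bound on $g$. ∎

### A.9 Proof of Theorem 4

Since $\rho>1/2$, we can fix constants $\eta\in(0,1)$ and $r\ge2$ with

$$\rho\big(r(1-2\eta)-1\big)>\frac{r+6}2.$$

Given an instance of Vector Sum with $s\ge s_0$, build $G$ and $G'$ by Lemma 4, and then build $H$. The grand coalition of $H$ has value at most $r+6$.

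Let $x$ be a weakly $\rho$-fair imputation of $H$. By Lemma 5 and $1/s\le\eta$, we have $x(K)>v(N)/2$ if the answer is yes, and $x(K')>v(N)/2$ if it is no. Since $x\ge0$, these two events exclude each other. So $x$ reveals the answer.

(i) Take an instance of Exact Cover [9] with $p\ge2$ sets over $D$ elements. For each set, form a list consisting of its incidence vector and the zero vector. The target is the all-ones vector, and $W=1$. Pad the lists so that $s\ge\max\{s_0,D\}$.

All profits in the construction are now $0$ or $1$. Since $1/\kappa_0$ is polynomial in $s$, only $O(1)$ amplification steps occur. Each divides the demands by a rational with polynomially bounded numerator and denominator. The demands thus have a polynomially bounded common denominator, and multiplying by it only rescales the game.

(ii) By the sparsification lemma [8] and the standard reduction from 3-SAT [2, Section 34.5.5], ETH implies the following. There are constants $c,C>0$ such that Subset Sum, with $z$ items and all numbers at most $2^{Cz}$, cannot be solved in time $O(2^{cz})$.

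We group the items, as is usual in lower bounds of this kind [13]. Fix a large constant $p$, and divide the items into $p$ groups of size at most $\lceil z/p\rceil$. List the subset sums of each group. After padding, this is an instance of Vector Sum with

$$D=1,\qquad\log W=O(z),\qquad s=p\,2^{\lceil z/p\rceil}.$$

For large $z$, the game $H$ has $O(p)$ markets and is built in time $2^{O(z/p)}$. The implied constants do not depend on $p$.

An algorithm with running time $F(m)L^{o(m)}$ would therefore solve Subset Sum in time $O(2^{\delta_pz})$, where $\delta_p\to0$ as $p\to\infty$. Choosing $p$ with $\delta_p<c$ contradicts ETH. ∎

### A.10 Proof of Theorem 5

Charge each follower the fee $f(i)/3$. Follower $i$ then gains $\frac23f(i)\ge\frac23(f(i)-t_i)$. The leader gains $\frac13\sum_{i\in P}f(i)\ge\frac23t(P)$, by Lemma 1(i). This imputation is $2/3$-fair.

Now let $\rho>2/3$, and fix $0<\eta<3\rho-2$. Let $x$ be a weakly $\rho$-fair imputation of the game $G$ of Lemma 4. If the answer is yes, then $\nu_0\ge1$, so $x_0\ge\rho$. If the answer is no, then $\nu(P)\ge v(N)-\eta$, so

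$$x_0\le v(N)-\rho\big(v(N)-\eta\big)\le2(1-\rho)+\eta<\rho.$$

Hence $x_0$ reveals the answer. The two reductions in Section A.9 now apply with $G$ in place of $H$. ∎
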